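# A Termination Criterion and Polynomial Iteration Bounds for the Relaxed Cutting Plane Approach to the General Capacity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed cutting plane algorithm of Wu, Fang and Lin adds any constraint violated by more than $\delta$ and discards all constraints with zero multiplier. They proved it finite under three technical conditions and a determinant condition on the iterates. For bounded runs with vanishing subproblem errors, we replace these by one weaker sign condition. When the cost is positive and a Slater measure exists, the sign condition characterizes termination for all right-hand sides. If, in addition, the kernel and cost are analytic, the primal measures live on an interval, the constraints are indexed by a box, and no dual slack vanishes identically, we prove a dichotomy. Either some exact run is infinite, or all sufficiently accurate runs stop in polynomially many iterations in $1/\delta$. For a class of totally positive problems, including the Gaussian kernel with unit cost on any interval, the bound is $O(\delta^{-2})$ with no nondegeneracy assumption.

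**Keywords:** capacity problem, infinite linear programming, cutting plane method, error bound, total positivity

## 1. Introduction

Let $X$ and $Y$ be compact Hausdorff spaces, and let $f$, $g$ and $\phi$ be continuous real functions on $Y$, $X$ and $X\times Y$. Write $M(\cdot)$ for the signed regular Borel measures with the total variation norm, and $M^+(\cdot)$ for the nonnegative ones. Define the *potential* of $\sigma\in M(Y)$ and the *slack* of $\nu\in M^+(X)$ by
$$u_\sigma(x)=\int_Y\phi(x,y)\,d\sigma(y),\qquad w_\nu(y)=f(y)-\int_X\phi(x,y)\,d\nu(x).$$
The general capacity problem and its dual are

$$(GCAP)\qquad \text{Minimize }\int_Y f\,d\mu\quad\text{subject to } u_\mu\ge g \text{ on } X,\quad \mu\in M^+(Y),\tag{1.1}$$

$$(DGCAP)\qquad \text{Maximize }\int_X g\,d\nu\quad\text{subject to } w_\nu\ge0 \text{ on } Y,\quad \nu\in M^+(X).\tag{1.2}$$

We denote the value of (1.1) by $V$ and the feasible set of (1.2) by $D$. Note that $D$ does not depend on $g$.

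These programs come from potential theory, and they include two-person zero-sum games with continuous payoff; see Ohtsuka [11] and Anderson and Nash [1]. Lai and Wu [9] solved (1.1) by repeatedly adding a most violated constraint. Wu, Fang and Lin [16] relaxed this method in three ways: any constraint violated by more than $\delta$ may be added, subproblems are solved inexactly, and constraints with zero multiplier are dropped. Their main result [16, theorem 3.4] gives finite termination for analytic data on an interval. It assumes uniform information on the local extrema and zeros of the computed slacks, a lower bound on the positive multipliers, and a lower bound on a determinant. These hypotheses concern the iterates rather than the data, and the theorem gives no iteration count.

Dropping constraints is the source of the difficulty. In finite dimensions it has been justified by strict convexity or uniqueness assumptions (Topkis [15], Zhang, Wu and López [17]), by requiring sufficient progress before a deletion (Eaves and Zangwill [5]), or by regularization (Okuno, Hayashi and Fukushima [12]). For problems over measures with finitely many measurements, Eftekhari and Thompson [6] obtained an $O(1/k)$ rate with a smooth, strongly convex loss. Flinth, de Gournay and Weiss [7] obtained eventual linear convergence under a nondegeneracy condition. The methods analyzed in [6,7] keep all their constraints.

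In this paper we retain the linear subproblems and all three relaxations of [16], and prove the following results.

1. For continuous data, a bounded run with errors tending to zero can be infinite only if a dual cluster point violates a sign condition (theorem 3.4). This contains the theorem of [16]. If $f>0$ and some nonnegative measure has a positive potential, the sign condition on all of $D$ is necessary and sufficient for all sufficiently accurate runs to stop, for every $g$ and every finite starting set.

2. Suppose further that $Y$ is an interval, $X$ is a box, $\phi$ and $f$ are analytic, and no slack $w_\nu$ with $\nu\in D$ vanishes identically. Then either the algorithm can run forever with exact subproblem solutions for some analytic $g$, or it is polynomial in $1/\delta$ for every continuous $g$ when the errors are polynomially small (theorem 3.7).

3. Suppose that the kernel is analytic and extended totally positive in $y$, and that $f$ is a positive mixture of its sections which cannot be formed from those indexed by $X$ alone. If the errors are at most a small multiple of $\delta^2$, the algorithm stops in $O(\delta^{-2})$ iterations. It stops in $O(\delta^{-1})$ iterations if each cut attains a fixed fraction of the largest violation (theorems 3.9 and 3.10).

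The iteration bounds come from error bounds that hold uniformly on $D$, even where multipliers vanish or zeros of the slack merge. Deriving complexity from an error bound is a familiar strategy [4]. Zero counting has been used in mixture estimation, through total positivity by Lindsay and Roeder [10] and through complex analysis by Polyanskiy and Wu [13]. We use both kinds of counting.

Section 2 states the algorithm and section 3 analyzes it. Section 4 gives examples that delimit the results, and section 5 concludes.

## 2. Relaxed algorithm

For a finite set $T\subset X$, let $(SIP_T)$ be problem (1.1) with the constraint imposed only on $T$. Its dual is (1.2) restricted to measures carried by $T$. We study the following scheme.

**Step 0.** Fix $\delta>0$ and a nonempty finite set $T_1\subset X$. Set $k=1$.

**Step 1.** For a tolerance $\Delta_k\ge0$, find $\mu^k\in M^+(Y)$ and $\nu^k\in M^+(X)$, with $\nu^k$ carried by $T_k$, such that
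$$u_{\mu^k}\ge g-\Delta_k\ \text{ on }T_k,\qquad w_{\nu^k}\ge-\Delta_k\ \text{ on }Y,\qquad \int f\,d\mu^k-\int g\,d\nu^k\le\Delta_k.\tag{2.1}$$

**Step 2.** If $u_{\mu^k}\ge g-\delta$ on $X$, stop. Otherwise choose any $x^k\in X$ with $\rho_k:=g(x^k)-u_{\mu^k}(x^k)>\delta$.

**Step 3.** Set $T_{k+1}=\operatorname{supp}\nu^k\cup\{x^k\}$, increase $k$ by one, and return to step 1.

A *run* is any sequence of choices allowed by these steps. It is *exact* if all $\Delta_k$ are zero, and *bounded* if $\|\mu^k\|$ and $\|\nu^k\|$ are bounded. We write
$$v_k=\int g\,d\nu^k,\qquad \sigma^k=\mu^{k+1}-\mu^k.$$
Functions carry the supremum norm, and $\varepsilon_y$ is the unit mass at $y$.

The version in [16] starts from one point and requires $\mu^k$ to be discrete and feasible for $(SIP_{T_k})$. It also imposes further accuracy tests, and solves a subproblem again if its dual value has decreased. These requirements only restrict the choices, so its accepted iterates form a run in our sense.

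Boundedness is automatic under the following condition on the data.

**Condition 1.** We have $f_0:=\min_Y f>0$, and some $\mu_0\in M^+(Y)$ satisfies $u_{\mu_0}\ge1$ on $X$.

Indeed, put $F=\int f\,d\mu_0$ and suppose $\Delta_k\le1$. Integrating $w_{\nu^k}\ge-1$ against $\mu_0$ and using (2.1) gives
$$\|\nu^k\|\le F+\|\mu_0\|,\qquad f_0\|\mu^k\|\le\|g\|\,\|\nu^k\|+1.\tag{2.2}$$
Likewise $\|\nu\|\le F$ on $D$, so $D$ is weak\* compact. By compactness and Lagrange duality, every $(SIP_T)$ has an optimal primal–dual pair with no gap. Approximate dual solutions become feasible after scaling:
$$\tilde\nu^k:=\frac{\nu^k}{1+\Delta_k/f_0}\in D,\qquad w_{\tilde\nu^k}=\frac{w_{\nu^k}+\Delta_kf/f_0}{1+\Delta_k/f_0}.\tag{2.3}$$
Hence $v_k\le(1+\Delta_k/f_0)V$, where $0\le V\le\|g\|F$. If the run stops at iteration $k$, then $\mu^k+\delta\mu_0$ is feasible for (1.1), and
$$V-\delta F\le\int f\,d\mu^k\le V+\Delta_k(1+V/f_0).$$
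It therefore remains to decide whether, and how soon, the run stops.

## 3. Analysis of algorithm

For $\nu\in M^+(X)$ and $\sigma\in M(Y)$, define
$$e(\nu,\sigma)=\int_Y|w_\nu|\,d|\sigma|+\int_X|u_\sigma|\,d\nu,\qquad \kappa(\sigma)=\min\{\|(u_\sigma)^+\|,\|(u_\sigma)^-\|\}.$$
We call $\nu\in D$ **ordered** if $e(\nu,\sigma)=0$ implies $\kappa(\sigma)=0$. Equivalently, if $\sigma$ is carried by
$$Z(\nu)=\{y\in Y:w_\nu(y)=0\}$$
and $u_\sigma$ vanishes on $\operatorname{supp}\nu$, then $u_\sigma$ does not change sign on $X$.

This is the sign condition of section 1. It says that any two primal solutions complementary to $\nu$ have pointwise comparable potentials. It does not require them to coincide.

We begin with an inequality based on the identity in [16, theorem 3.1].

**Lemma 3.1.** Suppose that iteration $k$ is not final, that the measures of iterations $k$ and $k+1$ have norm at most $R$, and that $\Delta_k,\Delta_{k+1}\le\Delta$. Then
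$$u_{\sigma^k}(x^k)\ge\rho_k-\Delta,\qquad e(\nu^k,\sigma^k)\le v_{k+1}-v_k+c\Delta,\tag{3.1}$$
with $c=2+8R$. Under condition 1, the second inequality also holds for $\tilde\nu^k$, with $c=2+8R+2R\|f\|/f_0$.

*Proof.* The first inequality holds because $x^k\in T_{k+1}$. Let $\mu$ be either $\mu^k$ or $\mu^{k+1}$. Fubini's theorem gives
$$\int f\,d\mu-v_k=\int w_{\nu^k}\,d\mu+\int(u_\mu-g)\,d\nu^k.$$
Both integrands on the right are at least $-\Delta$ on the relevant supports, since $\operatorname{supp}\nu^k\subset T_k\cap T_{k+1}$. Therefore
$$\int|w_{\nu^k}|\,d\mu+\int|u_\mu-g|\,d\nu^k\le\int f\,d\mu-v_k+4R\Delta.$$
Add these inequalities for the two choices of $\mu$, and use (2.1) and $|\sigma^k|\le\mu^k+\mu^{k+1}$. This proves (3.1). The last assertion follows from (2.3). □

Thus $e(\nu^k,\sigma^k)$ is small at most iterations of a long, accurate run. If this makes $\kappa(\sigma^k)$ small, then the potential rises near $x^k$ and hardly falls anywhere. The next lemma shows that this cannot continue for long.

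Given $R$ and $\delta$, use compactness to choose $\xi_1,\dots,\xi_m\in X$ with
$$\min_i\|\phi(x,\cdot)-\phi(\xi_i,\cdot)\|\le\frac{\delta}{8R}\quad(x\in X),\qquad\text{and put}\quad\Lambda=1+\frac{16mR\|\phi\|}{\delta}.\tag{3.2}$$

**Lemma 3.2.** Consider $N$ consecutive nonfinal iterations. Suppose that in these iterations and the next one all measures have norm at most $R$, and all tolerances are at most $\Delta$. Let $c,\gamma>0$ and numbers $e_k$ satisfy, in each of the $N$ iterations,
$$0\le e_k\le v_{k+1}-v_k+c\Delta,\qquad e_k\le\gamma\ \Longrightarrow\ \kappa(\sigma^k)\le\frac{\delta}{8m}.$$
If $\Delta\le\min\{\delta/2,\gamma/(2c\Lambda)\}$, then $N\le2\Lambda(1+2R\|g\|/\gamma)$.

*Proof.* Let $B$ be the number of iterations with $e_k>\gamma$. Summation gives $B\gamma\le2R\|g\|+Nc\Delta$. Put $\Psi_k=\sum_iu_{\mu^k}(\xi_i)$, so that $|\Psi_k|\le mR\|\phi\|$.

Suppose $e_k\le\gamma$. Since $u_{\sigma^k}(x^k)>\delta/2$, the bound on $\kappa(\sigma^k)$ forces $u_{\sigma^k}\ge-\delta/(8m)$ everywhere. By (3.2), $u_{\sigma^k}(\xi_i)\ge\delta/4$ for some $i$. Hence $\Psi_{k+1}-\Psi_k\ge\delta/8$.

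Each of the other iterations lowers $\Psi_k$ by at most $2mR\|\phi\|$. It follows that $(N-B)\delta/8\le2mR\|\phi\|(B+1)$, and so
$$N\le\Lambda(B+1)\le\Lambda(1+2R\|g\|/\gamma)+N/2.\qquad\square$$

**Lemma 3.3.** Let $(\nu_j,\sigma_j)$ be a bounded sequence in $M^+(X)\times M(Y)$ with $e(\nu_j,\sigma_j)\to0$. If every weak\* cluster point of $(\nu_j)$ is an ordered element of $D$, then $\kappa(\sigma_j)\to0$.

*Proof.* Otherwise there is a subnet along which $\kappa(\sigma_j)\ge\eta>0$, $\nu_j\to\nu$ and $\sigma_j^\pm\to\mu^\pm$ in the weak\* topologies. Put $\sigma=\mu^+-\mu^-$. The sections of $\phi$ form norm compact subsets of $C(X)$ and $C(Y)$. Thus $w_{\nu_j}\to w_\nu$ and $u_{\sigma_j}\to u_\sigma$ uniformly. In the limit,
$$\int w_\nu\,d(\mu^++\mu^-)+\int|u_\sigma|\,d\nu=0,\qquad\kappa(\sigma)\ge\eta.$$
This is impossible because $\nu$ is ordered. □

We can now state the termination criterion.

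**Theorem 3.4.** Let the data be continuous on compact Hausdorff spaces.

(a) If a bounded run with $\Delta_k\to0$ is infinite, then $(\nu^k)$ has a weak\* cluster point in $D$ that is not ordered.

(b) Under condition 1, the following statements are equivalent.

&emsp;(i) Every $\nu\in D$ is ordered.

&emsp;(ii) For every $g\in C(X)$ and $\delta>0$ there is $\Delta>0$ such that every run with all $\Delta_k\le\Delta$ is finite.

*Proof.* (a) All cluster points lie in $D$ because $\Delta_k\to0$. Suppose they are all ordered. By lemma 3.3, there are $\gamma>0$ and $k_0$ such that $k\ge k_0$ and $e(\nu^k,\sigma^k)\le\gamma$ imply $\kappa(\sigma^k)\le\delta/(8m)$. Increase $k_0$ until the subsequent tolerances meet the requirement of lemma 3.2. That lemma, with $e_k=e(\nu^k,\sigma^k)$, bounds the number of remaining iterations, a contradiction.

(b) Assume (i), and take $R$ from (2.2). By lemma 3.3 there is $\gamma>0$ such that $\kappa(\sigma)\le\delta/(8m)$ whenever $\nu\in D$, $\|\sigma\|\le2R$ and $e(\nu,\sigma)\le\gamma$. Lemmas 3.1 and 3.2, with $e_k=e(\tilde\nu^k,\sigma^k)$, give (ii).

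Conversely, let $\nu\in D$, $e(\nu,\sigma)=0$ and $\kappa(\sigma)>0$. Then $\nu\ne0$, since $Z(0)$ is empty. Using the Jordan decomposition of $\sigma$, choose
$$g=\tfrac12(u_{\sigma^+}+u_{\sigma^-}),\qquad0<\delta<\tfrac12\kappa(\sigma).\tag{3.3}$$
We have $u_{\sigma^\pm}-g=\pm u_\sigma/2$, which vanishes on $\operatorname{supp}\nu$. Since $\sigma^\pm$ are carried by $Z(\nu)$,
$$\int f\,d\sigma^\pm=\int u_{\sigma^\pm}\,d\nu=\int g\,d\nu=:\alpha.$$
Let $x^+$ minimize $u_\sigma$ and let $x^-$ maximize it. Then $\sigma^\pm$ violates the constraint at $x^\pm$ by more than $\delta$, and satisfies the constraint at $x^\mp$. This yields the following observation.

> (∗) Suppose an iteration uses the pair $(\sigma^+,\nu')$, where $\nu'\in D$, $\operatorname{supp}\nu'\subset\operatorname{supp}\nu$ and $\int g\,d\nu'\ge\alpha-\Delta$. Then the run can continue forever with tolerance $\Delta$, by keeping $\nu'$ and alternating between $(\sigma^+,x^+)$ and $(\sigma^-,x^-)$.

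For every $\Delta>0$ there is such a nonzero $\nu'$ with finite support. To obtain it, approximate $\nu$ weak\* by finitely supported measures of the same mass on $\operatorname{supp}\nu$, and scale as in (2.3). Starting from $T_1=\operatorname{supp}\nu'$ shows that (ii) fails. □

Let us compare part (a) with [16, theorem 3.4]. There $X=Y=[a,b]$ and the data are analytic, and the proof works with a bounded run and $\Delta_k\to0$. Write $w_k=w_{\nu^k}$. Technical conditions 1–3 and the determinant condition of [16] imply the following, for some $\beta,M>0$ and all large $k$.

1. Every atom of $\nu^k$ has mass at least $\beta$. The matrix $[\phi(x,y)]$, with rows indexed by $\operatorname{supp}\nu^k$ and columns by $\operatorname{supp}\mu^k$, has a minor using all columns with modulus at least $\beta$.
2. At each local minimum of $w_k$, some derivative of order between $1$ and $M$ has modulus at least $\beta$.
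3. No local minimum of $w_k$ has its value in $(0,\beta)$.
4. A local minimum with value in $(-\beta,0]$ is joined to an atom of $\mu^k$ by a possibly degenerate interval on which $w_k\le0$.

**Corollary 3.5.** In this setting, properties 1–4 imply finite termination. Thus theorem 3.4(a) contains [16, theorem 3.4].

*Proof.* Suppose the run is infinite, and let $\nu^k\to\nu$ along a subsequence. By property 1, the numbers of atoms of $\nu^k$ and $\mu^k$ are bounded. We may assume that these numbers are constant and that the atoms converge to points $x_j$ and $y_i$. Then $x_j\in\operatorname{supp}\nu$, and $[\phi(x_j,y_i)]$ has full column rank.

The functions $w_k$ converge to $w_\nu\ge0$ with all derivatives. Property 2, applied at global minima, shows that $w_\nu\not\equiv0$, so its zeros are isolated. Each $y\in Z(\nu)$ is therefore a limit of local minima of $w_k$ whose values tend to zero. Properties 3 and 4 join these minima to atoms of $\mu^k$. The joining intervals shrink to a point, since $w_\nu$ cannot vanish on an interval. Hence $y$ is one of the $y_i$.

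It follows that $e(\nu,\sigma)=0$ forces $\sigma=0$. Every cluster point is thus ordered, contrary to theorem 3.4(a). □

We turn to iteration bounds, for which we use analyticity in $y$.

**Condition 2.** The set $Y$ is an interval $[a,b]$ with $a<b$. There is a convex open set $\Omega\subset\mathbb C$ containing $Y$ such that $f$ extends holomorphically to $\Omega$, and $\phi$ extends to a continuous function on $X\times\Omega$ that is holomorphic in its second variable. No slack $w_\nu$ with $\nu\in D$ vanishes identically.

The last requirement says that $f$ is not of the form $\int_X\phi(x,\cdot)\,d\nu(x)$ with $\nu\in M^+(X)$.

Under conditions 1 and 2, the slacks have the following local description. Fix $\nu^*\in D$. Let $y_1,\dots,y_s$ be the zeros of $w_{\nu^*}$ in $Y$, with multiplicities $q_i$, and put $Q=\sum q_i$. Choose $0<r<1$ so small that
$$K=\{z\in\mathbb C:\operatorname{dist}(z,Y)\le2r\}$$
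lies in $\Omega$ and contains no other zero. We also require the closed discs of radius $r$ about the $y_i$ to be disjoint, and to contain no endpoint of $Y$ except as a center.

As $\nu\to\nu^*$ in $D$, we have $w_\nu\to w_{\nu^*}$ uniformly on $K$. By Rouché's theorem, for $\nu$ in a neighborhood $U$ of $\nu^*$ in $D$, the slack $w_\nu$ has $q_i$ zeros in the $i$th disc and none elsewhere in $K$. These zeros tend to $y_i$ as $\nu\to\nu^*$. We may also assume that $|w_\nu|$ is bounded away from zero on $\partial K$, uniformly on $U$.

Let $W_\nu$ be the monic polynomial with these $Q$ zeros. The maximum principle for $W_\nu/w_\nu$ gives $c_0>0$ such that
$$c_0|W_\nu|\le w_\nu\quad\text{on }Y,\qquad\nu\in U.\tag{3.4}$$
Next, let $P$ be a monic polynomial of degree at most $Q$ with zeros in the discs, and let $H$ be holomorphic on $\Omega$ and divisible by $P$. The maximum principle for $H/P$ gives
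$$|H|\le r^{-Q}\Big(\max_K|H|\Big)|P|\quad\text{on }Y.\tag{3.5}$$

We shall also use Richter's theorem [14]; see also [2]. Given a finite nonnegative measure and $l$ integrable real functions, there is a nonnegative measure with at most $l$ atoms that gives these functions the same integrals. The atoms can be chosen in any given set of full measure.

**Lemma 3.6.** Under conditions 1 and 2 there is an integer $n$, depending only on $\phi$ and $f$, with the following property. For every $\nu\in D$ and $h\in C(X)$ there is $\nu'\in D$, carried by at most $n$ points of $\operatorname{supp}\nu$, such that
$$w_{\nu'}\le2w_\nu\quad\text{on }Y,\qquad\int h\,d\nu'=\int h\,d\nu.$$

*Proof.* Since $D$ is compact, it suffices to treat $\nu$ in one neighborhood $U$. Put $\eta=c_0r^Q/(2F)$. Partition $X$ into finitely many Borel sets such that $|\phi(x,z)-\phi(x',z)|\le\eta$ for all $z\in K$ whenever $x$ and $x'$ lie in the same set. This partition depends only on $U$.

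Apply Richter's theorem on $\operatorname{supp}\nu$ to the following functions:

- the indicators of the sets in the partition;
- the function $h$;
- the real and imaginary parts of $\partial_z^l\phi(\cdot,\zeta)$, where $\zeta$ is a zero of $W_\nu$ and $l$ is less than its multiplicity.

Their number is bounded on $U$. Let $\nu'$ be the resulting measure. Then $H=w_{\nu'}-w_\nu$ is divisible by $W_\nu$, and $|H|\le2\eta F$ on $K$. By (3.5) and (3.4), $|H|\le c_0|W_\nu|\le w_\nu$ on $Y$. Hence $0\le w_{\nu'}\le2w_\nu$. □

Note that lemma 3.6 also limits the necessary size of the subproblems. In step 1 one may replace $\nu^k$ by the measure obtained from $\tilde\nu^k$ with $h=g$. This multiplies the tolerance by at most $1+\|g\|F/f_0$, and gives $|T_{k+1}|\le n+1$, independently of $g$ and $\delta$.

The main use of the lemma is to reduce an error bound on $D$ to finite dimensions.

**Theorem 3.7.** Let $X\subset\mathbb R^d$ be a compact box, let $\phi$ be real analytic near $X\times Y$, and assume conditions 1 and 2. Exactly one of the following alternatives holds.

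(a) Every $\nu\in D$ is ordered, and there is an exponent $q$, depending only on $\phi$ and $f$, with the following property. For each $G$ there is $C$ such that, if $g\in C(X)$, $\|g\|\le G$ and $0<\delta\le1$, every run with all $\Delta_k\le\delta^q/C$ stops within $C\delta^{-q}$ iterations.

(b) Some $\nu\in D$ is not ordered, and for some analytic $g$ and some $\delta>0$ there is an infinite exact run starting from a single point.

*Proof.* Suppose first that every $\nu\in D$ is ordered. We claim that there are $C_0>0$ and $p\ge1$ such that
$$\kappa(\sigma)^p\le C_0\,e(\nu,\sigma)\qquad(\nu\in D,\ \|\sigma\|\le1).\tag{3.6}$$

Take $n$ from lemma 3.6. Let $\mathcal P$ be the set of parameter tuples describing two points $\xi,\xi'\in X$ and two measures
$$\nu=\sum_{j=1}^nt_j\varepsilon_{x_j}\in D,\qquad\sigma=\sum_{i=1}^{2n+8}s_i\varepsilon_{y_i},$$
where $x_j\in X$, $t_j\ge0$, $y_i\in Y$ and $\sum|s_i|\le1$. This set is compact. The requirement $\nu\in D$ removes the projection of the bounded semianalytic set defined by $\sum t_j\le F$, $y\in Y$ and $w_\nu(y)<0$. Thus $\mathcal P$ is subanalytic, because complements of subanalytic sets are subanalytic [3, theorem 3.10].

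On $\mathcal P$ consider the continuous subanalytic functions
$$E=\sum_i|s_i|w_\nu(y_i)+\sum_jt_j|u_\sigma(x_j)|,\qquad E'=\min\{u_\sigma(\xi)^+,u_\sigma(\xi')^-\}.$$
Since $\nu$ is ordered, $E=0$ implies $E'=0$. The Łojasiewicz inequality [3, theorem 6.4] applies to any two continuous subanalytic functions on a compact subanalytic set with this inclusion of zero sets. It gives $(E')^p\le C_1E$ on $\mathcal P$, for some $C_1>0$ and $p\ge1$.

Now let $\nu\in D$ and $\|\sigma\|\le1$ be arbitrary. Let $\xi$ maximize $u_\sigma$ and let $\xi'$ minimize it. Lemma 3.6 with $h=|u_\sigma|$ gives $\nu'$ with at most $n$ atoms and $e(\nu',\sigma)\le2e(\nu,\sigma)$. By Richter's theorem, replace each of $\sigma^+$ and $\sigma^-$ by a measure with at most $n+4$ atoms, preserving the integrals of
$$1,\qquad w_{\nu'},\qquad\phi(x,\cdot)\quad(x\in\operatorname{supp}\nu'\cup\{\xi,\xi'\}).$$
We obtain a point of $\mathcal P$ at which $E=e(\nu',\sigma)$ and $E'=\kappa(\sigma)$. This proves (3.6).

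Take $R$ from (2.2), using $\|g\|\le G$. Since $\phi$ is Lipschitz, (3.2) holds with $m=O(\delta^{-d})$ and $\Lambda=O(\delta^{-d-1})$. Apply (3.6) to $\sigma^k/(2R)$. It shows that lemma 3.2 applies to $e_k=e(\tilde\nu^k,\sigma^k)$, with $\gamma$ a small constant times $\delta^{(d+1)p}$. This gives (a) with $q=(d+1)(p+1)$.

Suppose next that $e(\nu,\sigma)=0<\kappa(\sigma)$ for some $\nu\in D$. By lemma 3.6 we may assume that $S=\operatorname{supp}\nu$ is finite. Define $g$ by (3.3), so that $g$ is analytic, and let $\alpha=\int g\,d\nu$.

For each nonempty $T\subset S$, fix an exact pair $(\mu_T,\nu_T)$ for $(SIP_T)$. Its value is at most $\alpha$, because $\sigma^+$ is feasible. If the value equals $\alpha$, take $\mu_T=\sigma^+$. If it is smaller, weak duality shows that $\mu_T$ violates the constraint at some $x_T\in S$.

Choose $\delta$ smaller than $\kappa(\sigma)/2$ and than these finitely many violations. Start at any point of $S$, and use the choices $(\mu_T,\nu_T,x_T)$ while the value is below $\alpha$. If the value never reaches $\alpha$, the run is infinite. If it does, observation (∗) with $\Delta=0$ continues the run forever. □

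The run in (b) also passes the additional tests of [16]. Its subproblem solutions are feasible, its dual values do not decrease, and each $\mu^k$ is carried by the finite set $Z(\nu^k)$.

Theorem 3.7 does not identify the exponent. The next condition allows us to take it equal to two.

**Condition 3.** For every $\nu\in D$, the functions
$$x\mapsto\partial_y^l\phi(x,y),\qquad y\in Z(\nu),\quad0\le l<\lceil q(y)/2\rceil,$$
are linearly independent on $\operatorname{supp}\nu$. Here $q(y)$ is the multiplicity of $y$ as a zero of $w_\nu$.

Note that this is only a rank condition. It asks for no lower bound on multipliers, on curvature, or on distances between zeros.

**Lemma 3.8.** Under conditions 1–3 there is $C$ such that
$$\|u_\sigma\|^2\le C\,\|\sigma\|\,e(\nu,\sigma)\qquad(\nu\in D,\ \sigma\in M(Y)).\tag{3.7}$$

*Proof.* By compactness it suffices to work near a fixed $\nu^*\in D$, with the notation preceding (3.4). All constants below are uniform near $\nu^*$.

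We first construct a monic polynomial $P_\nu$ from about half the zeros of $W_\nu$.

- From each conjugate pair of nonreal zeros, counted with multiplicity, take one.
- A real zero in $(a,b)$ has even multiplicity, because $w_\nu\ge0$. Take half of that multiplicity.
- If there are $j$ real zeros $\zeta\le a$, counted with multiplicity, take the point $a$ with multiplicity $\lceil j/2\rceil$. Treat the zeros $\zeta\ge b$ in the same way.

For $y\in Y$ we have $|y-\zeta|=|y-\bar\zeta|$. We also have $|y-a|\le|y-\zeta|$ when $\zeta\le a$, and similarly at $b$. Hence, by (3.4),
$$|P_\nu|^2\le C|W_\nu|\le C'w_\nu\quad\text{on }Y.\tag{3.8}$$
The polynomial $P_\nu$ has exactly $\lceil q_i/2\rceil$ zeros $\zeta_{i0},\zeta_{i1},\dots$ in the $i$th disc, and they tend to $y_i$ as $\nu\to\nu^*$.

For $0\le l<\lceil q_i/2\rceil$, consider the divided differences
$$L^\nu_{il}(H)=\frac1{2\pi\mathrm i}\oint_{|z-y_i|=r}\frac{H(z)\,dz}{(z-\zeta_{i0})\cdots(z-\zeta_{il})}.$$
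They all vanish precisely when $P_\nu$ divides $H$. As $\nu\to\nu^*$, they converge to $H^{(l)}(y_i)/l!$, uniformly over holomorphic $H$ with $\max_K|H|\le1$. Put
$$\chi_{il}(x)=\frac{\partial_y^l\phi(x,y_i)}{l!},\qquad\psi^\nu_{il}(z)=\int\chi_{il}(x)\phi(x,z)\,d\nu(x).$$
The matrix $[L^\nu_{il}(\psi^\nu_{i'l'})]$ converges to the Gram matrix of the $\chi_{il}$ in $L^2(\nu^*)$. That matrix is nonsingular by condition 3.

Thus, for $\nu$ near $\nu^*$ and every $\xi\in X$, there are uniformly bounded complex numbers $c_{il}$ such that
$$H=\phi(\xi,\cdot)-\sum c_{il}\psi^\nu_{il}$$
is divisible by $P_\nu$. By (3.5) and (3.8), $|H|\le C\sqrt{w_\nu}$ on $Y$. Integrating against $\sigma$ gives
$$|u_\sigma(\xi)|=\Big|\sum c_{il}\int\chi_{il}u_\sigma\,d\nu+\int H\,d\sigma\Big|\le C\int|u_\sigma|\,d\nu+C\int\sqrt{w_\nu}\,d|\sigma|.$$
The first integral on the right is bounded both by $e(\nu,\sigma)$ and by $F\|\phi\|\,\|\sigma\|$. The second is at most $(\|\sigma\|e(\nu,\sigma))^{1/2}$ by the Cauchy–Schwarz inequality. Squaring proves (3.7). □

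Although the problem is linear, (3.7) supplies the quadratic progress that is usually obtained from a strongly convex objective.

**Theorem 3.9.** Assume conditions 1–3. For each $G$ there is $C$ such that the following holds whenever $g\in C(X)$, $\|g\|\le G$ and $0<\delta\le1$.

(a) Every run with all $\Delta_k\le\delta^2/C$ stops within $C\delta^{-2}$ iterations.

(b) If, in addition, every cut satisfies $\rho_k\ge\theta\max_X(g-u_{\mu^k})$ for a fixed $\theta\in(0,1]$, the run stops within $C\theta^{-2}\delta^{-1}$ iterations.

*Proof.* Put $\Delta=\delta^2/C$ with $C\ge2$. Lemmas 3.1 and 3.8, together with (2.2), give at every nonfinal iteration
$$\rho_k^2/4\le\|u_{\sigma^k}\|^2\le C_1(v_{k+1}-v_k+c\Delta).$$
The constants $C_1$ and $c$ depend only on $\phi$, $f$ and $G$. For $C\ge8C_1c$ it follows that
$$v_{k+1}-v_k\ge c_1\rho_k^2>c_1\delta^2,\qquad c_1=1/(8C_1).\tag{3.9}$$
Since the $v_k$ are uniformly bounded, (a) follows.

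For (b), put $a_k=V-v_k$, which decreases by (3.9). The measure $\mu^k+(\rho_k/\theta)\mu_0$ is feasible for (1.1), so $a_k\le\Delta+F\rho_k/\theta$. If $a_k\ge\delta$, then $\rho_k\ge\theta a_k/(2F)$. By (3.9),
$$a_{k+1}\le a_k-c_2\theta^2a_k^2,\qquad c_2=c_1/(4F^2).$$
If also $a_{k+1}\ge\delta$, this gives $1/a_{k+1}\ge1/a_k+c_2\theta^2$. Hence at most $1+1/(c_2\theta^2\delta)$ iterations have $a_k\ge\delta$. Afterwards $a_k$ lies in $[-\Delta V/f_0,\delta)$, and (3.9) permits only $O(1/\delta)$ further iterations. □

We now give a class of problems for which all three conditions hold. Let $I$ and $J$ be open intervals. Following Karlin [8], call $\phi$ *extended totally positive in $y$* on $J\times I$ if
$$\det\big[\partial_y^{l_i}\phi(x_j,y_i)\big]_{i,j=1}^N>0\tag{3.10}$$
for all $N$, all $x_1<\dots<x_N$ in $J$ and all $y_1\le\dots\le y_N$ in $I$. Here $l_i$ is the number of indices $i'<i$ with $y_{i'}=y_i$.

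**Theorem 3.10.** Let $X\subset J$ be compact, let $Y=[a,b]\subset I$ with $a<b$, and let $\Omega\supset I$ be convex and open in $\mathbb C$. Suppose that $\phi$ is continuous on $J\times\Omega$ and holomorphic in its second variable, and that on $J\times I$ it is real and satisfies (3.10). Let
$$f=\int_J\phi(x,\cdot)\,d\lambda(x),$$
where $\lambda$ is a nonnegative Borel measure and $\sup_{z\in K}|\phi(x,z)|$ is $\lambda$-integrable for every compact $K\subset\Omega$. Assume that $f$ has no such representation on $Y$ by a measure in $M^+(X)$.

Then conditions 1–3 hold, and hence so do the bounds of theorem 3.9.

*Proof.* By (3.10), $\phi>0$, and the last assumption gives $\lambda\ne0$. Conditions 1 and 2 follow.

Let $\nu\in D$, and let the zeros of $w_\nu$ in $Y$ have multiplicities $q_i$. Put $Q=\sum q_i$ and $Q'=\sum\lceil q_i/2\rceil$. By (3.10), the functions in condition 3 are independent on any $Q'$ distinct points. It therefore suffices to show that $Q'\le n$ when $\operatorname{supp}\nu=\{x_1<\dots<x_n\}$ is finite. The case $\nu=0$ is trivial.

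The points $x_j$ divide $J$ into open intervals $J_0,\dots,J_n$. Put $F_j=\int_{J_j}\phi(x,\cdot)\,d\lambda(x)$, and form the list
$$F_0,\ \phi(x_1,\cdot),\ F_1,\ \dots,\ \phi(x_n,\cdot),\ F_n,$$
omitting $F_j$ if $\lambda(J_j)=0$. By multilinearity and (3.10), every sublist has positive determinants of the form (3.10). A nonzero combination of $N$ listed functions consequently has at most $N-1$ zeros in $I$, counted with multiplicity. Now
$$w_\nu=\sum_{j=0}^nF_j+\sum_{j=1}^n\big(\lambda(\{x_j\})-\nu(\{x_j\})\big)\phi(x_j,\cdot),$$
so $Q\le2n$.

Only endpoints of $Y$ can be zeros of odd multiplicity. Thus $Q'>n$ would require $Q=2n$, with odd multiplicity at both $a$ and $b$. In that case no $F_j$ is omitted, and the combinations vanishing at these $2n$ zeros form a one-dimensional space.

This space is spanned by the determinant $A(y)$ whose first $2n$ rows correspond to the zeros, and whose last row is the list evaluated at $y$. We have $A(y)>0$ for $y>b$ in $I$. The coefficient of $F_n$ in $A$ is a positive minor, while its coefficient in $w_\nu$ is one. Therefore $w_\nu>0$ immediately to the right of $b$. Since $w_\nu\ge0$ on $Y$, its zero at $b$ cannot have odd multiplicity. This contradiction proves $Q'\le n$. □

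**Corollary 3.11.** Let $f\equiv1$, and let $\phi(x,y)=e^{-(x-y)^2}$ or $\phi(x,y)=\operatorname{sech}(x-y)$. Then the bounds of theorem 3.9 hold for every compact $X\subset\mathbb R$ and every interval $Y=[a,b]$ with $a<b$.

*Proof.* Up to positive factors depending on one variable, and increasing changes of variables with positive derivative, these kernels are $e^{xy}$ and the Cauchy kernel $1/(s+t)$ with $s,t>0$. Both satisfy (3.10) [8], and these operations preserve it.

Take $I=J=\mathbb R$ and $\Omega=\{|\operatorname{Im}z|<\pi/2\}$. A multiple of Lebesgue measure represents $f\equiv1$. For $\nu\in M^+(X)$, the slack $w_\nu$ is analytic on $\mathbb R$ and tends to one at infinity, so it cannot vanish identically on $Y$. Theorem 3.10 applies. □

## 4. Examples

The first example shows that alternative (b) of theorem 3.7 occurs for the kernel and cost of the numerical experiment in [16]. Only the right-hand side is changed.

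**Example 4.1.** Let $X=Y=[-1,1]$ and
$$\phi(x,y)=\big((y-x)^2-2\big)^2,\qquad f\equiv1,\qquad g(x)=\tfrac14(1+x^2)^2.$$
Since $\phi\le4$, the measure $\nu=\varepsilon_1/4$ belongs to $D$. Its value is $1/4$. The measures $\mu^\pm=\varepsilon_{\pm1}/4$ have cost $1/4$, and
$$u_{\mu^\pm}(x)-g(x)=\pm x(1-x^2).$$
Start from $T_1=\{1\}$ and keep $\nu$ throughout. The solution $\mu^+$ is cut off at $-1/\sqrt3$, after which $\mu^-$ is optimal. The latter is cut off at $1/\sqrt3$, the previous cut is dropped, and $\mu^+$ is optimal again. For $\delta<2/(3\sqrt3)$ this is an infinite exact run, in which every cut is a most violated constraint.

In the other two examples, $X=Y=[-\frac12,\frac12]$, $\phi(x,y)=e^{-(x-y)^2}$ and $f\equiv1$, so corollary 3.11 applies. We first show that the order $\delta^2$ of the tolerance in theorem 3.9 cannot be improved.

**Example 4.2.** Let $g(x)=e^{-x^2}$, $\delta\le1/4$ and $t=2\delta$. Take $T_1=\{0\}$, $\nu=\varepsilon_0$ and $\mu^\pm=e^{t^2}\varepsilon_{\pm t}$. Then $u_{\mu^\pm}(x)=e^{-x^2\pm2tx}$. Thus $\mu^\pm$ satisfies the constraints at $0$ and $\pm\frac12$, and violates the one at $\mp\frac12$ by
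$$e^{-1/4}(1-e^{-t})>t/2=\delta.$$
The duality gap is $e^{t^2}-1\le8\delta^2$. Alternating between $\mu^+$ and $\mu^-$ gives an infinite run with $\Delta_k=8\delta^2$.

The last example shows that the bound in theorem 3.9(b) does not extend to arbitrary cuts.

**Example 4.3.** There is an absolute constant $c>0$ such that, for every sufficiently small $\delta$, some continuous $g$ with $0<g\le e$ admits an exact run of at least $c\delta^{-3/2}$ iterations.

Put $h=4\delta$ and $L=\lfloor h^{-1/2}/20\rfloor$. We prescribe $g$ at distinct points as the run proceeds. The run is divided into rounds, each beginning with
$$\mu=e^\tau\varepsilon_{y_0},\qquad\nu=\varepsilon_{y_0},\qquad g(y_0)=e^\tau,\qquad|y_0|\le\tfrac1{10},\qquad\tau\ge0.$$
Initially $y_0=\tau=0$ and $T_1=\{0\}$. We describe a round with $y_0\le0$; the other case is its mirror image.

Choose $y_0<y_1<\dots<y_L$ with increments in $[h,2h]$, such that $g(y_L)$ is not yet prescribed. Then $y_L-y_0\le\sqrt h/10$ and $|y_L|\le1/10$. Choose distinct unused points $z_1,\dots,z_L\in[\frac25,\frac12]$. Let $u_j$ be the potential of
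$$\mu_{(j)}=e^{\tau+(y_j-y_0)^2}\varepsilon_{y_j}\qquad(0\le j\le L),$$
and prescribe $g(z_j)=u_j(z_j)$. All these potentials are at least $1/e$ on $X$, and
$$\log u_j(x)-\log u_{j-1}(x)=2(y_j-y_{j-1})(x-y_0).$$
Hence $\mu_{(j-1)}$ violates the constraint at $z_j$ by at least $4h/(5e)>\delta$. Moreover, $\mu_{(j)}$ meets the constraints at $y_0$ and $z_j$ with equality, and satisfies the one at $z_{j-1}$ when $j>1$.

Since $y_0<y_j<z_j$, there is a measure $\nu_j$ with positive masses at $y_0$ and $z_j$ such that $1-w_{\nu_j}$ has value one and derivative zero at $y_j$. The second derivative of $\log(1-w_{\nu_j})$ is at most $-2+(z_j-y_0)^2<0$. Thus $\nu_j\in D$, and $(\mu_{(j)},\nu_j)$ is an exact pair after the cut at $z_j$.

To finish the round, prescribe $g(y_L)=e^hu_L(y_L)$ and cut at $y_L$. The violation is at least $h>\delta$. The pair $(e^h\mu_{(L)},\varepsilon_{y_L})$ is exact, and it begins the next round with $\tau$ increased by at most $2h$.

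We can perform $\lfloor1/(2h)\rfloor$ rounds while keeping all prescribed values in $(0,e]$. Extend these finitely many values to a continuous function with the same bounds. The run has at least $L\lfloor1/(2h)\rfloor\ge c\delta^{-3/2}$ iterations.

## 5. Conclusion

For capacity problems with positive cost and a Slater measure, one sign condition on the dual feasible set decides whether all sufficiently accurate runs of the relaxed cutting plane algorithm stop for every right-hand side. Its version for a single run contains the finite termination theorem of Wu, Fang and Lin. Under the analytic hypotheses of theorem 3.7, the same condition already gives a polynomial bound in $1/\delta$. For the totally positive problems of theorem 3.10, it always holds and the exponent is at most two.

The constants in these bounds come from compactness and are not explicit. For the Gaussian kernel, the admissible subproblem error has exact order $\delta^2$. The worst-case iteration exponent with arbitrary cuts, over uniformly bounded right-hand sides, lies between $3/2$ and $2$ on the interval of example 4.3. We have not determined its value.
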